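# How Much Power Does an Age-Optimal Update Pipeline Waste?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider updates that pass through $n$ processing steps on $n$ preemptive, bufferless, exponential servers in series, with the first server emitting fresh updates. Each server has a fixed frequency $f$ and draws power $f^\alpha$ while busy, where $\alpha>1$. The frequencies are chosen to minimize the average Age of Information (AoI) under a power budget. We count as wasted the share of each server's power that corresponds to outputs that are never delivered. If the mean workloads do not increase along the pipeline, we show that the optimal frequencies strictly increase and that less than one third of the power is wasted. We find the exact supremum of this fraction for every $n$. For arbitrary workloads, the useful fraction is at least $1/\sqrt{2e\alpha}$, and this order in $\alpha$ is best possible. For equal workloads, fixed $\alpha$ and large $n$, exactly one server slows down to throttle the others. In this regime the waste vanishes, and we determine the optimal age up to an additive constant.

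## I. Introduction

An edge application usually transforms a sensor reading several times before a monitor can use it. A common design gives each transformation its own processor and lets a new update displace an old one. This keeps the monitor fresh, but every displaced update takes with it the steps already performed on it. When power is limited, it matters how large this loss can be.

### A. AoI and Multi-Step Pipelines

Ramani, Seskar and Yates [1] formulated the problem of choosing the speed of each step to minimize age under a power budget. They solved it for several two-step systems. Their best series design is the preemptive one, called M/M/1\*, and its second step should run faster than its first.

The age of this design is known for any number of steps, since server $k$ adds its mean service time to it [2]. The power is harder to handle. A server draws power only while it is busy, and how often it is busy depends on the speeds of all servers before it.

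### B. Age-Power Trade-off and Wasted Power

The notion of wasted power was raised in [1] and discussed there qualitatively. We ask a quantitative question: *if the speeds are chosen only to minimize age, what fraction of the budget is wasted?*

The objective does not mention waste, and every added step is another place where an update can be lost. With equal service rates, the probability that an output of the first server is delivered tends to zero as $n$ grows. It is therefore not evident that any bound holds uniformly in $n$.

### C. Paper Outline and Main Contributions

Section II gives the model and defines the wasted fraction $\eta$. Section III derives the power of an $n$-step pipeline with arbitrary rates.

Section IV contains the main results. When the mean workloads are non-increasing, which includes the equal workloads of [1], every step should run faster than the one before, and $\eta<1/3$. Equivalently, the energy per delivered update is less than $3/2$ times the mean energy of one uninterrupted pass. The constant is sharp. A heavy last step can break this bound, but $1-\eta\ge 1/\sqrt{2e\alpha}$ holds for all workloads and all $n$.

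Section V treats equal workloads as $n\to\infty$ with $\alpha$ fixed. The first server alone then accounts for a fraction $1/\alpha$ of the age, the other servers run at asymptotically equal speeds, and $\eta$ is of order $n^{-1/2}$. For the exponent $\alpha=5$ used in [1], a long preemptive pipeline loses to synchronous service, which reverses the two-step ranking. Sections VI and VII give numerical values and open problems.

### D. Related Work

Yates [2] asked whether a preemptive line should drop updates early or late, and showed that the age is indifferent to the order of the servers. That paper also notes the difficulty of computing the delivery rate. Sinha et al. [3] compute the mean time between deliveries by a recursion, with an explicit answer for three rates.

The busy/idle process of our pipeline is the occupancy process of the asymmetric simple inclusion process. Reuveni et al. [4] analyze it by the empty-interval method, obtaining closed forms for equal rates and computable expressions for unequal rates. We use their method and solve the resulting equations for arbitrary rates. The integral we obtain appears in convex geometry as the volume of a section of the cross-polytope [5].

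Speed scaling has been studied for tandem servers with a delay objective [6], and for a single processor with an age objective [7]. Lorch and Smith [8] showed that a task of uncertain length should accelerate, because its later cycles are less likely to be executed. Our monotonicity result has a similar intuition, but here the probability of reaching a step depends on the speeds being optimized. To our knowledge, the age-power problem of [1] has not been analyzed for a preemptive pipeline with more than two steps, and no bound on its wasted power was known.

## II. System Model Overview

### A. Processing Speed and Power Consumption

Server $k\in\{1,\dots,n\}$ performs step $k$, which has mean workload $c_k>0$, at a constant frequency $f_k$. Service times are independent and exponential with rate $\mu_k=f_k/c_k$. We write
$$t_k=1/\mu_k,\qquad s_k=t_1+\dots+t_k,\qquad c=c_1+\dots+c_n.$$

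Server 1 is always busy. An update that leaves server $k<n$ enters service at server $k+1$, and any update in service there is discarded. Server $n$ delivers to the monitor.

As in the M/M/1\* age formula [1, Eq. (15)], updates leave server 1 with age zero. This describes a generate-at-will source that keeps replacing the sample in server 1, which costs nothing because service is memoryless. A line of preemptive exponential servers fed by fresh Poisson updates has average age equal to the mean interarrival time plus the sum of the mean service times [2, Theorem 2]. Hence
$$\Delta=s_n. \tag{1}$$

A busy server draws power $f_k^\alpha$, where $\alpha>1$, and an idle server draws none. The mean energies of an uninterrupted step and of an uninterrupted pass are
$$E_k=c_k^\alpha t_k^{1-\alpha},\qquad E=E_1+\dots+E_n.$$

Let $\lambda_k$ be the stationary rate of completions at server $k$, and let $M_k=1/\lambda_k$. The server is busy with probability $\bar N_k=\lambda_kt_k$. Its average power and the total average power are
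$$w_k=\bar N_kf_k^\alpha=\lambda_kE_k,\qquad W=w_1+\dots+w_n.$$

### B. Problem Formulation

Given a budget $P$, the problem is
$$\text{minimize }\Delta\quad\text{subject to}\quad W\le P,\qquad t_1,\dots,t_n>0. \tag{2}$$
For $n=2$ and $c_1=c_2$, this is the M/M/1\* problem of [1].

As functions of $t=(t_1,\dots,t_n)$, the age and the power are homogeneous of degrees $1$ and $-\alpha$. Thus (2) amounts to minimizing the scale-invariant quantity
$$J=\Delta W^{1/\alpha},$$
and the minimum age is $\Delta^*=J^*P^{-1/\alpha}$. We call any minimizer of $J$ *optimal* and rescale it as convenient. We do not assume that it is unique.

A fraction $1-\lambda_n/\lambda_k$ of the outputs of server $k$ is never delivered. We define the *wasted fraction* as
$$\eta=\sum_{k=1}^n\frac{w_k}{W}\Bigl(1-\frac{\lambda_n}{\lambda_k}\Bigr)=1-\frac{\lambda_nE}{W}. \tag{3}$$
Here $\lambda_nE$ is the power that a lossless system would need to deliver updates at the same rate with the same frequencies. This definition divides a server's energy equally among its outputs. It differs from the realized energy of the discarded updates, because survivors tend to have short service times.

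### C. Preliminaries

We use the constants
$$a_k=\binom{2k-2}{k-1}4^{1-k},\qquad \kappa=\frac{\alpha}{(\alpha-1)^{1-1/\alpha}}.$$
They satisfy $a_{k+1}/a_k=1-1/(2k)$, $\sum_{k\le n}a_k=(2n-1)a_n=2\sqrt{n/\pi}+O(1)$, and $\kappa^\alpha<e\alpha$.

Hölder's inequality gives, for any nonempty set $I$ of steps,
$$\sum_{k\in I}E_k\ge\Bigl(\sum_{k\in I}c_k\Bigr)^{\alpha}\Bigl(\sum_{k\in I}t_k\Bigr)^{1-\alpha}. \tag{4}$$
The weighted arithmetic-geometric mean inequality gives, for $u,v>0$,
$$(u+v)^\alpha\ge\kappa^\alpha uv^{\alpha-1}, \tag{5}$$
with equality exactly when $v=(\alpha-1)u$. Throughout, $\partial_i$ denotes $\partial/\partial t_i$, and integrals in $\omega$ are over $\mathbb R$.

## III. Power Analysis: Servers in Series

### A. Completion Rates

**Theorem 1.** *For arbitrary service rates and every $k$,*
$$\lambda_k=\frac1\pi\int\phi_k(\omega)\,d\omega,\qquad \phi_k(\omega)=\prod_{j=1}^k\frac1{1+t_j^2\omega^2}. \tag{6}$$

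*Proof.* Let $Q(i,j)$ be the stationary probability that servers $i+1,\dots,j$ are all idle. For $j\ge1$ we have $Q(j,j)=1$ and $Q(0,j)=0$.

Let $1\le i<j$. The block $i+1,\dots,j$ ceases to be idle when server $i$ completes. It becomes idle when server $j$ completes while being the only busy server in the block. Balancing the two flows gives
$$\mu_i[Q(i,j)-Q(i-1,j)]=\mu_j[Q(i,j-1)-Q(i,j)]. \tag{7}$$
With the boundary values, this determines $Q$ by induction on $i+j$.

Let $A_i=T_1+\dots+T_i$, where the $T_i\sim\exp(\mu_i)$ are independent and $A_0=0$. Let primes denote an independent copy. We claim that
$$Q(i,j)=2\Pr(A_i>A_j').$$
The boundary values agree. With probability $\mu_i/(\mu_i+\mu_j)$ we have $T_i<T_j'$, and then $T_j'-T_i\sim\exp(\mu_j)$. Otherwise $T_i-T_j'\sim\exp(\mu_i)$. Conditioning on these two cases shows that the claimed expression satisfies (7).

The density of $A_k$ is $g_k(x)=\mu_k\Pr(A_{k-1}\le x<A_k)$. Therefore
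$$\lambda_k=\mu_k[1-Q(k-1,k)]=2\mu_k\Pr(A_{k-1}\le A_k'<A_k)=2\int_0^\infty g_k(x)^2\,dx.$$
The characteristic function of $A_k$ has squared modulus $\phi_k$, so Plancherel's identity gives (6). ∎

In particular, $\lambda_k$ is symmetric in $t_1,\dots,t_k$, and it equals $a_k$ when all of them are $1$. Partial fractions give
$$\frac1\pi\int\frac{\omega^2\,d\omega}{(1+x^2\omega^2)(1+y^2\omega^2)(1+z^2\omega^2)}=\frac1{(x+y)(y+z)(z+x)} \tag{8}$$
for $x,y,z>0$, and
$$M_1=t_1,\qquad M_2=s_2,\qquad M_3=s_3-\frac1{\mu_1+\mu_2+\mu_3}. \tag{9}$$
The last value agrees with [3, Eq. (30)].

### B. Dependence on the Service Times

For $x\in\mathbb R^k\setminus\{0\}$, let $1/M(x)$ be the right side of the formula for $\lambda_k$ in (6), with $x$ in place of $t$. Zero coordinates of $x$ have no effect. For $k\ge2$, the formula of Meyer and Pajor [5] states that
$$\frac1{M(x)}=\frac{(k-1)!}{2^{k-1}}\cdot\frac{\operatorname{vol}_{k-1}(B_1^k\cap x^\perp)}{\|x\|_2},$$
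where $B_1^k$ is the unit $\ell_1$ ball. Busemann's theorem [9] states that $\|x\|_2/\operatorname{vol}_{k-1}(\mathcal K\cap x^\perp)$ is a norm for every origin-symmetric convex body $\mathcal K$. Hence $M$ satisfies the triangle inequality. We also have
$$M_{k-1}<M_k\le M_{k-1}+t_k,\qquad M(x)\le\sqrt\pi\,\|x\|_2, \tag{10}$$
where $M_0=0$. The last bound follows from $1/(1+u)\ge e^{-u}$.

Since $\lambda_j$ is homogeneous of degree $-1$ and has negative partial derivatives, its elasticities satisfy
$$\epsilon_{kj}:=-\frac{t_k\,\partial_k\lambda_j}{\lambda_j}>0\quad(k\le j),\qquad \sum_{k=1}^j\epsilon_{kj}=1. \tag{11}$$

The next lemma bounds the loss caused by a server that is at least as fast as its predecessors.

**Lemma 1.** *Let $k\ge2$.*

*(a) If $i,l\le k$ and $t_i\ge t_l$, then $-\partial_i\lambda_k\ge-\partial_l\lambda_k$.*

*(b) If $t_{k+1}\le\min_{i\le k}t_i$, then*
$$1-\frac{\lambda_{k+1}}{\lambda_k}\le\frac{t_{k+1}}{2s_k}.$$

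*Proof.* Define
$$\psi(y)=\frac1\pi\int\frac{y\omega^2}{1+y^2\omega^2}\,\phi_k(\omega)\,d\omega.$$
From (6) and (11),
$$-\partial_i\lambda_k=2\psi(t_i),\qquad \lambda_k=2\sum_{i\le k}t_i\psi(t_i),\qquad \lambda_k-\lambda_{k+1}=t_{k+1}\psi(t_{k+1}). \tag{12}$$

Take distinct $i,l\le k$, and put $x=t_i$ and $z=t_l$. We claim that $\psi(y)\le\psi(x)$ whenever $0<y\le\min(x,z)$. We have $\psi(x)-\psi(y)=\frac1\pi\int HR\,d\omega$, where
$$H(\omega)=\frac{(x-y)\,\omega^2(1-xy\omega^2)}{(1+x^2\omega^2)^2(1+y^2\omega^2)(1+z^2\omega^2)}$$
and $R$ is the product of the factors of $\phi_k$ with indices other than $i$ and $l$.

The function $R$ is positive and non-increasing in $|\omega|$. The function $H$ is nonnegative for $|\omega|\le\omega_0=(xy)^{-1/2}$ and nonpositive elsewhere. Thus $HR\ge HR(\omega_0)$ pointwise. By (8),
$$\frac1\pi\int H\,d\omega=\frac1{2(x+z)^2}-\frac{y}{(x+y)(y+z)(z+x)}=\frac{(x-y)(z-y)}{2(x+z)^2(x+y)(y+z)}\ge0.$$
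This proves the claim.

Taking $y=t_l$ gives (a). Taking $y=t_{k+1}$ gives $\psi(t_{k+1})\le\psi(t_i)$ for every $i\le k$. Then (12) yields $\lambda_k\ge2s_k\psi(t_{k+1})$, and (b) follows. ∎

## IV. Optimal Rates and Wasted Power

### A. Optimal Rates

**Lemma 2.** *For arbitrary workloads, an optimum exists and $c\le J^*\le\kappa c$. Every optimum satisfies*
$$\frac{\alpha W}{\Delta}=(\alpha-1)\frac{w_k}{t_k}+\sum_{j\ge k}E_j(-\partial_k\lambda_j),\qquad k=1,\dots,n. \tag{13}$$

*Proof.* On the simplex $\Delta=1$, (10) gives $\lambda_k\ge1$, so $W\ge E$. Since $E$ tends to infinity at the boundary, the minimum is attained in the interior. By (4), $W\ge c^\alpha$ there.

For the upper bound, let $u=c/(\alpha-1)$, and take $t_1=c_1+u$ and $t_k=c_k$ for $k\ge2$. Then $\lambda_k\le1/u$ and $E\le c$, so $J^\alpha\le(c+u)^\alpha c/u=\kappa^\alpha c^\alpha$. Equation (13) is the condition $\partial_kJ=0$. ∎

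**Theorem 2.** *If $c_1\ge\dots\ge c_n$, every optimum has $f_1<\dots<f_n$ and $\mu_1<\dots<\mu_n$. If the workloads are equal and $\alpha>2$, it also has $w_1<\dots<w_n$.*

*Proof.* We first show that, at any optimum and whatever the other workloads are,
$$c_k\ge c_{k+1}\quad\Longrightarrow\quad t_k\ge t_{k+1}. \tag{14}$$
Put $x=t_k$, $y=t_{k+1}$ and $B=\frac1\pi\int\omega^2\phi_{k+1}\,d\omega$. Then $\lambda_k=\lambda_{k+1}+By^2$, so
$$w_k+w_{k+1}=\lambda_{k+1}\bigl(c_k^\alpha x^{1-\alpha}+c_{k+1}^\alpha y^{1-\alpha}\bigr)+Bc_k^\alpha y^2x^{1-\alpha}.$$
Exchanging $x$ and $y$ preserves $\Delta$, $B$, $\lambda_{k+1}$ and all other $w_j$. If $x<y$, the exchange does not increase the first term and strictly decreases the second. This contradicts optimality and proves (14).

Now compare (13) for $k$ and $k+1$. By (14) and Lemma 1(a), each term with $j>k$ is at least as large in the equation for $k$. Hence
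$$(\alpha-1)\frac{w_{k+1}}{t_{k+1}}\ge(\alpha-1+\epsilon_{kk})\frac{w_k}{t_k}. \tag{15}$$
Since $w_k/t_k=\lambda_kf_k^\alpha$ and $\lambda_{k+1}<\lambda_k$, we obtain $f_{k+1}>f_k$, and therefore $\mu_{k+1}>\mu_k$.

For the last claim, write $\epsilon=\epsilon_{kk}\in(0,1]$. The function $y\psi(y)$ is increasing, so (12), which also holds for $k=1$, gives $\lambda_{k+1}/\lambda_k\ge1-\epsilon/2$. With equal workloads, (15) and Bernoulli's inequality give
$$\Bigl(\frac{w_{k+1}}{w_k}\Bigr)^{\alpha}=\Bigl(\frac{w_{k+1}t_k}{w_kt_{k+1}}\Bigr)^{\alpha-1}\frac{\lambda_{k+1}}{\lambda_k}>(1+\epsilon)\Bigl(1-\frac\epsilon2\Bigr)\ge1.\qquad∎$$

In the last case, later servers draw more average power even though they are busy less often. For $n=2$, (15) is an equality. With equal workloads and $\rho=\mu_1/\mu_2$, it reads $\rho^\alpha(1+\rho)=1-1/\alpha$, which is the condition obtained in [1] for $\alpha=5$.

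### B. Non-Increasing Workloads

Slowing a server saves power both at that server and downstream. At an optimum, power is therefore concentrated later in the pipeline than delay is, and later outputs are more likely to be delivered. This gives a bound on the waste that involves neither $\alpha$ nor the workloads.

**Lemma 3.** *For $n\ge2$ and arbitrary workloads, every optimum satisfies*
$$1-\eta>\frac{\sum_kt_kM_k}{s_nM_n}.$$

*Proof.* With $p_k=w_k/W$, equation (13) becomes
$$\alpha\frac{t_k}{s_n}=(\alpha-1)p_k+\sum_{j\ge k}\epsilon_{kj}p_j. \tag{16}$$
Multiply by $M_k$ and sum over $k$. By (10) and (11), $\sum_{k\le j}\epsilon_{kj}M_k\le M_j$, strictly for $j\ge2$. Hence $\sum_kt_kM_k/s_n<\sum_kp_kM_k$. By (3), the right side equals $(1-\eta)M_n$. ∎

**Theorem 3.** *Let $n\ge2$, $\alpha>1$ and $c_1\ge\dots\ge c_n$. Every optimum satisfies*
$$\eta<\frac13\Bigl(1-\frac{a_n}{n}\Bigr)<\frac13. \tag{17}$$
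*For each fixed $n$ and equal workloads, $\eta$ tends to the middle expression as $\alpha\to\infty$.*

*Proof.* By Theorem 2, $t_1>\dots>t_n$. Define
$$G_k=\sum_{j\le k}t_jM_j-\frac23s_kM_k.$$
By (9), $G_2=(t_1^2-t_1t_2+t_2^2)/3\ge s_2^2/12$. For $k\ge2$, Lemma 1(b) gives
$$G_{k+1}-G_k=\frac{M_{k+1}}3\Bigl[t_{k+1}-2s_k\Bigl(1-\frac{\lambda_{k+1}}{\lambda_k}\Bigr)\Bigr]\ge0.$$
Thus $G_n\ge s_2^2/12$.

Since $t_{k+1}\le s_k/k$, Lemma 1(b) also gives $\lambda_{k+1}/\lambda_k\ge a_{k+1}/a_k$ for $k\ge2$. As $M_2=s_2$ and $a_2=1/2$, it follows that $M_n\le s_2/(2a_n)$. Moreover, $s_n\le ns_2/2$. Therefore
$$\frac{\sum_kt_kM_k}{s_nM_n}=\frac23+\frac{G_n}{s_nM_n}\ge\frac23+\frac{a_n}{3n}, \tag{18}$$
and Lemma 3 gives (17). Every inequality leading to (18) is an equality when all $t_k$ are equal.

For sharpness, let $c_k=1$ and scale the optimum so that $\Delta=n$. Comparison with $t=(1,\dots,1)$ gives $W\le n$. On the other hand, $W\ge w_n\ge t_n^{1-\alpha}/n$. Hence $t_n\ge n^{-2/(\alpha-1)}$. Since $t_n$ is the smallest of $n$ numbers with mean $1$, every $t_k$ tends to $1$ as $\alpha\to\infty$. Dividing (16) by $\alpha$ then shows that $p_k\to1/n$. Thus $1-\eta=\sum_kp_kM_k/M_n$ tends to the left side of (18) evaluated at equal service times. ∎

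### C. Arbitrary Workloads

**Theorem 4.** *Let $\alpha>1$ and $b=\sqrt{\alpha-1}$.*

*(a) For all $n$ and all workloads, every optimum satisfies $1-\eta\ge1/\sqrt{2e\alpha}$.*

*(b) There is $\gamma>0$ such that, for $N$ steps of workload $1/N$ followed by one step of workload $\gamma$, every sequence of optima satisfies $\eta\to b^2/(1+b)^2$ as $N\to\infty$.*

*Consequently, the infimum of $1-\eta$ over all $n$, workloads and optima lies between $1/\sqrt{2e\alpha}$ and $2/\sqrt\alpha$.*

*Proof.* (a) For $n=1$ there is no waste, so let $n\ge2$. By (10),
$$\sum_kt_kM_k\ge\sum_k(M_k-M_{k-1})M_k\ge M_n^2/2.$$
Lemma 3 then gives $1-\eta\ge M_n/(2\Delta)$. By (3), (4) and Lemma 2,
$$1-\eta=\frac{E}{M_nW}\ge\frac{c^\alpha\Delta^{1-\alpha}}{M_n(\kappa c/\Delta)^\alpha}=\frac{\Delta}{\kappa^\alpha M_n}.$$
Multiplying the two bounds gives $(1-\eta)^2\ge1/(2\kappa^\alpha)>1/(2e\alpha)$.

(b) For $y,d,z>0$, let $F=F_1+F_2$, where
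$$F_1=\frac{d^{1-\alpha}}{y},\qquad F_2=\frac{\gamma^\alpha z^{1-\alpha}}{y+z}.$$
The function $F$ is homogeneous of degree $-\alpha$. On the simplex $y+d+z=1$, $\log F_1$ is strictly convex and $\log F_2$ is convex, so $F$ is strictly convex. It also tends to infinity at the boundary.

Let $(y_*,d_*,z_*)$ be the point of this simplex with
$$z_*=by_*,\qquad d_*=\frac{b^3(1+b)}{1+b+b^2}\,y_*.$$
Choose $\gamma$ so that the values at this point satisfy $F_1^*=bF_2^*$. All three partial derivatives of $F$ there equal $-F_2^*\,(b+\frac1{1+b})/y_*$. Hence it is the unique minimizer on the simplex. Write $F^*=F_1^*+F_2^*$.

Now let $n=N+1$ and scale so that $\Delta=1$. Consider the choice $t_1=y_*$, $t_n=z_*$, and $t_k=d_*/(N-1)$ for the remaining steps. By (6) and (9), it has $\lambda_k\le1/y_*$ and $\lambda_n\le1/(y_*+z_*)$. Also $w_1=(Ny_*)^{-\alpha}\to0$. Thus the optimal power satisfies $W\le F^*+o(1)$.

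For an optimum, put $m=\lceil\sqrt N\rceil$, $y=M_N$, $d=s_N-s_m$ and $z=t_n$. By (14), $t_1\ge\dots\ge t_N$, so $\sum_{m<k\le N}t_k^2\le1/m$. The triangle inequality and (10) give $y\le s_m+\sqrt{\pi/m}$, and hence $y+d+z\le1+o(1)$. By (4) and $M_n\le y+z$,
$$W\ge\frac{E-E_n}{y}+\frac{E_n}{M_n}\ge(1-m/N)^\alpha F_1(y,d,z)+F_2(y,d,z).$$

Since $W\le F^*+o(1)$, homogeneity and uniqueness of the minimizer force $(y,d,z)\to(y_*,d_*,z_*)$. The lower bounds are then asymptotically tight, term by term. Thus $W\to F^*$, $E-E_n\to y_*F_1^*$ and $M_n\to y_*+z_*$. Substituting in (3) gives
$$\eta\to\frac{z_*}{y_*+z_*}\cdot\frac{F_1^*}{F^*}=\frac{b^2}{(1+b)^2}.$$
Finally, $1-b^2/(1+b)^2<2/(1+b)\le2/\sqrt\alpha$. ∎

The limit in (b) exceeds $1/3$ for every $\alpha\ge3$. The workload assumption in Theorem 3 therefore cannot be dropped for any exponent allowed by the CMOS model of [1].

## V. Long Pipelines

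### A. A Single Throttling Server

We now take equal workloads, normalized to $c_k=1$. A different common workload multiplies all ages by the same factor.

**Theorem 5.** *Fix $\alpha>1$ and let $c_k=1$. As $n\to\infty$, every sequence of optima satisfies*
$$\frac{t_1}{\Delta}\to\frac1\alpha,\qquad \frac{\mu_n}{\mu_2}=1+O(n^{-1/2}),\qquad \sum_{k=1}^n\bar N_k\to\alpha,\qquad \eta\sim\frac{2(\alpha-1)}{3\sqrt{\pi n}},$$
*and*
$$P^{1/\alpha}\Delta^*=\kappa\Bigl(n-\frac{4(\alpha-1)}{3\alpha}\sqrt{\frac n\pi}\Bigr)+O(1). \tag{19}$$

Because $M_2=t_1+t_2$, two slow servers throttle as well as one to leading order. To separate these designs we need some derivative estimates.

Let $L_1,L_2,\dots$ be independent with density $e^{-|x|}/2$, and let $Z_j=\sum_{i=2}^jt_iL_i$. By (6), $\lambda_j$ is twice the density of $t_1L_1+Z_j$ at zero. That is,
$$\lambda_j=t_1^{-1}\,\mathbb E\,e^{-|Z_j|/t_1}. \tag{20}$$
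If $t_2,\dots,t_j\ge1$, then
$$-\partial_1\lambda_j\ge\frac{1-2\,\mathbb E|Z_j|/t_1}{t_1^2},\qquad -\partial_i\lambda_j\le\frac{2t_ia_{j-1}}{t_1^2}\quad(2\le i\le j). \tag{21}$$
The first bound follows by differentiating (20) and using $(1-x)e^{-x}\ge1-2x$ for $x\ge0$. The second follows from (12) and $\omega^2\phi_j\le t_1^{-2}(1+\omega^2)^{-(j-1)}$.

*Proof of Theorem 5.* By Theorem 2, $t_1>\dots>t_n$.

*Step 1: at most two servers take a positive share of the age.* Scale so that $\Delta=1$, and let $m=\lceil\sqrt n\rceil$. Then $\sum_{k>m}t_k^2\le1/m$, and (9) gives $M_3\le s_3-t_3/3$. By the triangle inequality and (10),
$$M_n\le s_m-t_3/3+\sqrt{\pi/m}.$$
Lemma 2 and (4) give $\kappa^\alpha n^\alpha\ge W\ge(n-m)^\alpha(1-s_m)^{1-\alpha}/M_n$. Hence
$$M_n(1-s_m)^{\alpha-1}\ge\kappa^{-\alpha}-o(1).$$
By (5), the function $x(1-x)^{\alpha-1}$ attains its maximum $\kappa^{-\alpha}$ on $[0,1]$ only at $x=1/\alpha$. The two displays therefore force $s_m\to1/\alpha$, $M_n\to1/\alpha$ and $t_3\to0$. Since $s_2\le M_n\le s_2+\sqrt{\pi t_3}$, we also have $s_2\to1/\alpha$.

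From now on, scale so that $t_n=1$. Equation (13) for $k=n$, together with $\lambda_n\ge1/\Delta$, gives $W\ge1-1/\alpha$. Since $J^*\le\kappa n$ and $\Delta\ge n$, we get $\Delta=\Theta(n)$. Consequently $S:=s_2=\Theta(n)$ and $t_3=o(n)$. Also $E_k\le1$, and (4) gives $E=\Theta(n)$.

*Step 2: $t_2$ is bounded.* Fix a constant $K$ with $(K-1)E\ge2S$ for all large $n$. Suppose that $t_2>K$ for infinitely many $n$. For $1\le y\le t_2$, consider the service times
$$(S-y,\ y,\ t_3,\dots,t_n),$$
all of which give the same age.

Since $S-y\ge y$, Lemma 1(a) shows that $\lambda_j$ is non-decreasing in $y$ for $j\ge3$. For $y\le K$ we have $\mathbb EZ_j^2\le2(K^2+t_3\Delta)=o(n^2)$. Thus (21) gives
$$\frac{d\lambda_j}{dy}\ge\frac{1-o(1)-2Ka_{j-1}}{S^2},$$
uniformly in $j\ge3$ and $y\in[1,K]$.

Recall that $\sum_ja_{j-1}=O(\sqrt n)$. Moving $y$ from $t_2$ to $1$ therefore reduces $\sum_{j\ge3}w_j$ by at least
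$$\frac{(K-1)(E-o(n))}{S^2}\ge\frac{2-o(1)}S.$$
It also reduces $w_1$, and the new value of $w_2$ is $1/S$. The total power falls, which contradicts optimality. Hence $t_2\le K$ for large $n$, and $t_1/\Delta\to1/\alpha$.

*Step 3: the remaining rates are nearly equal.* We now have $t_1=\Theta(n)$ and $\mathbb EZ_k^2=O(n)$. With $h_k=\mathbb E|Z_k|=O(\sqrt n)$, equation (20) gives, uniformly in $k$,
$$\lambda_k=\frac1{t_1}\Bigl(1-\frac{h_k}{t_1}+O(1/n)\Bigr). \tag{22}$$
For $k\ge2$, the sum in (13) is $O(n^{-3/2})$ by (21). Multiplying (13) by $t_1$ gives
$$(\alpha-1)t_k^{-\alpha}=\alpha Wt_1/\Delta+O(n^{-1/2}).$$
Comparing with $k=n$ shows that $t_k=1+O(n^{-1/2})$, uniformly for $k\ge2$. From (22) we also get $\sum_k\bar N_k=\sum_k\lambda_kt_k\sim\Delta/t_1\to\alpha$.

*Step 4: age and waste.* The following estimates hold for any service times with $t_1=\Theta(n)$ and $t_k=1+O(n^{-1/2})$ for $k\ge2$, whether optimal or not.

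A symmetric random variable $X$ with characteristic function $\varphi$ has $\mathbb E|X|=\frac1\pi\int(1-\varphi)\omega^{-2}d\omega$. Summing a geometric series gives
$$\mathbb E|L_1+\dots+L_r|=\frac1\pi\int\frac{1-(1+\omega^2)^{-r}}{\omega^2}\,d\omega=\sum_{i\le r}a_i.$$
The difference $Z_k-\sum_{i=2}^kL_i$ has bounded second moment, so $h_k=2\sqrt{k/\pi}+O(1)$. Therefore
$$\frac1E\sum_kE_kh_k=h+O(1),\qquad h:=\frac43\sqrt{\frac n\pi}.$$

Let $D=\Delta-t_1=n+O(\sqrt n)$. Expanding $t_k^{1-\alpha}$ about the mean of $t_2,\dots,t_n$ gives $E=n^\alpha D^{1-\alpha}(1+O(1/n))$. Together with (22), this yields
$$W=\frac{E}{t_1+h}\bigl(1+O(1/n)\bigr),\qquad J^\alpha=\frac{(t_1+D)^\alpha}{t_1+h}\,n^\alpha D^{1-\alpha}\bigl(1+O(1/n)\bigr). \tag{23}$$

Applying (5) with $u=t_1+h$ and $v=D-h$ gives
$$J\ge\kappa n(1-h/D)^{1-1/\alpha}\bigl(1+O(1/n)\bigr)=\kappa\bigl(n-(1-1/\alpha)h\bigr)+O(1).$$
The choice $t_2=\dots=t_n=1$ and $t_1=(D-h)/(\alpha-1)-h$ gives equality in (5). This proves (19).

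At an optimum, $t_1\sim n/(\alpha-1)$. Equations (3), (22) and (23) give $\eta=(h_n-h)/t_1+O(1/n)$, which is the stated asymptotic. ∎

### B. Comparison with Synchronous Sequential Service

In Synchronous Sequential Service (SSS) [1], a new update starts only when the previous one has been delivered, so no update is lost.

**Corollary 1.** *Let the workloads be equal, and let $\alpha_0\approx7.13$ be the solution of $\kappa=3/2$ with $\alpha\ge2$. Compare the optimal preemptive pipeline with optimal SSS under the same budget. If $\alpha\ge\alpha_0$, the pipeline has smaller age for every $n$. If $2\le\alpha<\alpha_0$, SSS has smaller age for all sufficiently large $n$.*

*Proof.* Let $c_k=1$. SSS has independent cycles distributed as $A_n$. Its power is $E/s_n$, and its age is
$$\mathbb EA_n+\frac{\mathbb EA_n^2}{2\,\mathbb EA_n}=\frac32s_n+\frac{\sum_kt_k^2}{2s_n}.$$
For fixed $s_n$, equal rates minimize both quantities. The optimal SSS age is thus $P^{-1/\alpha}(3n+1)/2$.

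For the pipeline, $J^*\le\kappa n$ by Lemma 2, and $J^*/n\to\kappa$ by Theorem 5. Finally, $\ln\kappa$ is the binary entropy of $1/\alpha$ in nats, which is strictly decreasing for $\alpha\ge2$. ∎

## VI. Numerical Evaluation

The values in this section are evaluations of the formulas above. With equal workloads and equal rates, $w_k$ is proportional to $a_k$, so $\eta=(n-1)/(2n-1)$. Table I compares this value with the bound (17). The two-step optimum of [1], with $\alpha=5$ and $\rho\approx0.846$, has $\eta\approx0.22$.

**Table I. Wasted fraction for equal workloads.**

| $n$ | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Equal rates | 0.333 | 0.400 | 0.444 | 0.474 | 1/2 |
| Optimal rates, supremum over $\alpha$ | 0.250 | 0.292 | 0.315 | 0.327 | 1/3 |

Table II lists limits for long pipelines. The velocity saturation indices from $1.3$ to $1.5$ quoted in [1] correspond to $5\le\alpha\le7.67$. This interval contains $\alpha_0$, so the better of the two series designs depends on the technology.

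**Table II. Limits as $n\to\infty$ for fixed $\alpha$.**

| $\alpha$ | 3 | 5 | 7 | 10 |
|---|---|---|---|---|
| Pipeline age / SSS age, equal workloads | 1.260 | 1.100 | 1.005 | 0.923 |
| $\eta$ for the workloads of Theorem 4(b) | 0.343 | 0.444 | 0.504 | 0.563 |

## VII. Open Problems: A Discussion

For equal workloads, the limits in $n$ and $\alpha$ do not commute. The waste tends to $1/3$ if $\alpha$ grows first, and to $0$ if $n$ grows first. Theorem 5 suggests that the throttle appears when $n$ is of order $\alpha^2$, but we have not analyzed this regime. We also do not know when the optimum is unique, or the best constant in Theorem 4.

Theorem 1 uses only the busy/idle process. It therefore also gives the power when a busy server discards the arriving update, and when updates are time-stamped at the start of step 1 and never refreshed. Both changes alter the age (1), so our optimization results do not cover them. Non-exponential service times and state-dependent speeds are further open cases.

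## VIII. Conclusion

We quantified the wasted power of an age-optimal pipeline of preemptive exponential servers with fixed speeds. With non-increasing workloads, each step runs faster than the previous one, and the wasted fraction stays below the sharp constant $1/3$. With arbitrary workloads, the worst-case useful fraction is of order $\alpha^{-1/2}$, however many steps there are. A long pipeline with equal workloads and fixed $\alpha$ avoids almost all waste by slowing only its first server.

## References

[1] V. Ramani, I. Seskar, and R. D. Yates, "Timely and energy-efficient multi-step update processing," arXiv:2411.19854, 2024.

[2] R. D. Yates, "Age of information in a network of preemptive servers," in *Proc. IEEE INFOCOM Workshops*, 2018, arXiv:1803.07993.

[3] A. Sinha, S. Singhvi, P. D. Mankar, and H. S. Dhillon, "Peak age of information under tandem of queues," arXiv:2405.02705, 2024.

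[4] S. Reuveni, O. Hirschberg, I. Eliazar, and U. Yechiali, "Occupation probabilities and fluctuations in the asymmetric simple inclusion process," *Phys. Rev. E*, vol. 89, 2014, arXiv:1309.2894.

[5] M. Meyer and A. Pajor, "Sections of the unit ball of $\ell_p^n$," *J. Funct. Anal.*, vol. 80, pp. 109–123, 1988.

[6] R. Vaze and J. Nair, "Speed scaling with tandem servers," arXiv:1907.04498, 2019.

[7] M. Zhou, M. Zhang, H. H. Yang, and R. D. Yates, "Timely CPU scheduling for computation-intensive status updates," arXiv:2505.14307, 2025.

[8] J. R. Lorch and A. J. Smith, "Improving dynamic voltage scaling algorithms with PACE," in *Proc. ACM SIGMETRICS*, 2001.

[9] H. Busemann, "A theorem on convex bodies of the Brunn–Minkowski type," *Proc. Natl. Acad. Sci. USA*, vol. 35, pp. 27–31, 1949.
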